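# Scalar residuals certify learned canonical relations: The sharp Hessian weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phase trained on the eikonal equation generates a canonical relation, which predicts where singularities travel. N'guessan and Kim (2026) bounded the error of this relation by the maximum norm of the gradient of the eikonal residual, a quantity that training does not minimize. We prove that the undifferentiated residual suffices once it is weighted by a power of the Hessian of the phase. Its weighted $L^1$ norm bounds the mean-square distance from the learned relation to the exact one, and from the exact relation to the learned one, with explicit constants. The estimate requires no convexity of the symbol, no a priori bound or nondegeneracy of the Hessian, and no exact phase in the chart. In $d$ space dimensions the power is $1$ for transport, $d$ for half-wave symbols, and $d+1$ for Schrödinger symbols. Each value is optimal: with any smaller power, the weighted residual can tend to zero while the geometric error stays bounded below. Consequences include a certificate from the $L^2$ training loss with a dimension-independent exponent, uniform bounds with optimal exponents, and an estimate that combines scalar and differentiated residuals.

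## 1 Introduction

Neural solvers for partial differential equations are trained by making a residual small, and a certificate converts that residual into an error bound. The microlocal neural operator of N'guessan and Kim (2026) learns the phase $\widetilde\phi(t,x,\xi)$ of a Fourier-integral propagator with symbol $p$. The phase satisfies $\widetilde\phi(0,x,\xi)=x\cdot\xi$ and is trained on the $L^2$ norm of

$$r=\partial_t\widetilde\phi+p(x,\nabla_x\widetilde\phi).$$

Its canonical relation should approximate the graph of the Hamiltonian flow $\chi_t$ of $p$. The error in this geometry is the defect

$$\mathfrak d_t(x,\xi)=\big|(x,\nabla_x\widetilde\phi)-\chi_t(\nabla_\xi\widetilde\phi,\xi)\big| .$$

When the Hamiltonian vector field is $L$-Lipschitz, Theorem 4.5 and Corollary 4.6 of N'guessan and Kim (2026) give

$$\mathfrak d_t\le \frac{e^{Lt}-1}{L}\|\nabla_xr\|_{L^\infty}+te^{Lt}\|\nabla_\xi r\|_{L^\infty}. \tag{1}$$

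The right-hand side has one more derivative than the training loss, and it is a maximum rather than an average. Their Remark 4.7 points out this gap and concludes that the geometry is certified only through the differentiated residual. This paper removes both the derivative and the maximum.

The symbol $p=0$ suggests what should replace them. There the error $e=\widetilde\phi-x\cdot\xi$ satisfies $\partial_te=r$ and $\mathfrak d_t=|\nabla e|$. For compactly supported errors,

$$\frac{d}{dt}\int|\nabla e|^2=-2\int r\,\Delta e .$$

The derivative has moved from the residual to the phase, whose Hessian need not be small.

For a symbol that is nonlinear in the covector, the error is also carried by a velocity that depends on the learned phase. A Gronwall estimate then costs a factor exponential in the maximum of the Hessian. We avoid this factor by transporting the learned relation with the exact flow and counting its sheets with signs. On the whole space, the result is

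$$\int_{\mathbb R^{2d}}\mathfrak d_t^2\,dx\,d\xi\le 16d\,e^{(d+3)Lt}\int_0^t\!\!\int_{\mathbb R^{2d}}|r|\,\big(1+\|D^2\widetilde\phi\|^2\big)^{(\kappa+1)/2}\,dx\,d\xi\,ds . \tag{2}$$

Here $D^2$ is the Hessian in $(x,\xi)$, and $\kappa\le d$ counts the directions in which rays from one point can spread.

Related estimates make different demands. The $L^1$ stability theory of Hamilton–Jacobi equations assumes convexity and semiconcavity, and the distance inequalities of symplectic topology use the maximum norm. Appendix B gives the comparison and identifies the classical tools used in the proofs.

**Contributions.**

1. *A two-sided certificate from the scalar residual.* The weighted residual controls the distance between the two relations in both directions, on any window inside the chart (Theorem 3.2). In particular, the $L^2$ loss certifies the geometry whenever the Hessian is bounded in $L^{2\kappa+2}$ (Corollary 3.3).

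2. *Uniform and combined bounds.* Every exact point in the window is close to the learned relation, and a Hessian bound gives a Hausdorff estimate from any $L^m$ residual (Corollary 3.4). Splitting the residual gives a single estimate that contains Eq. (1), for $C^3$ phases, as an endpoint (Corollary 3.5).

3. *The optimal weight.* For transport, half-wave, Schrödinger, and translation-invariant symbols, no power below $\kappa+1$ gives a certificate at any rate (Theorem 3.7).

## 2 Certification problem and weighted residual

### 2.1 Learned and exact canonical relations

**Problem setting.** Throughout, $p\in C^2(\mathbb R^{2d};\mathbb R)$ and the vector field $H_p=(\nabla_\zeta p,-\nabla_xp)$ is $L$-Lipschitz. Its flow is $\chi_s$, with position component $X_s$. Fix $t>0$ and an open chart $\Omega\subset\mathbb R^{2d}$ with coordinates $q=(x,\xi)$.

A *phase* is a real function $\widetilde\phi\in C^2([0,t]\times\Omega)$ with $\widetilde\phi(0,x,\xi)=x\cdot\xi$. Its residual $r$ and defect $\mathfrak d_t$ are as in Sec. 1. Matrix norms are operator norms, and $\langle H\rangle=(1+\|H\|^2)^{1/2}$.

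**The doubled phase space.** We record an output $(x,\zeta)$ and an input $(y,\xi)$ as one point

$$Z=(q,\pi)=(x,\xi,\zeta,y)\in\mathbb R^{4d},$$

and say that $Z$ lies over $q$. Let $\Psi_s$ act by $\chi_s$ on the output and fix the input. Put

$$j_s(q)=(q,\nabla_q\widetilde\phi(s,q)),\qquad \gamma_s(y,\xi)=\Psi_s(y,\xi,\xi,y).$$

The learned relation is $\widetilde{\mathcal C}_t=j_t(\Omega)$, and the exact relation is $\mathcal C_t=\gamma_t(\mathbb R^{2d})$. The Cauchy datum gives $j_0=\gamma_0$ on $\Omega$.

The function $\mathfrak D(Z)=|(x,\zeta)-\chi_t(y,\xi)|$ vanishes on $\mathcal C_t$ and is $\sqrt2e^{Lt}$-Lipschitz. Since $\mathfrak d_t=\mathfrak D\circ j_t$,

$$\operatorname{dist}(j_t(q),\mathcal C_t)\le\mathfrak d_t(q)\le\sqrt2\,e^{Lt}\operatorname{dist}(j_t(q),\mathcal C_t). \tag{3}$$

### 2.2 Windows and dispersion rank

A residual on $\Omega$ carries no information about rays that enter from outside. We therefore localize as follows.

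**Definition 2.1 (Window, dispersion rank, and weighted residual).** A *window* is a bounded open set $\mathcal O\subset\mathbb R^{4d}$ such that $\Psi_{s-t}(\overline{\mathcal O})$ lies over $\Omega$ for $0\le s\le t$. Its tube $\mathcal Q$ is defined by

$$\mathcal O_s=\Psi_{s-t}(\mathcal O),\qquad \mathcal Q_s=j_s^{-1}(\mathcal O_s),\qquad \mathcal Q=\{(s,q):0\le s\le t,\ q\in\mathcal Q_s\}.$$

The *dispersion rank* $\kappa\le d$ is the largest rank of $\partial_\zeta X_{\sigma-s}(x,\zeta)$ for $s,\sigma\in[0,t]$ and $(x,\xi,\zeta,y)\in\mathcal O_s$. The *weighted residual* is

$$\mathcal E=\int_{\mathcal Q}|r|\,\langle D^2\widetilde\phi\rangle^{\kappa+1}\,dq\,ds. \tag{4}$$

If $p=c(x)\cdot\zeta$, the rays do not depend on $\zeta$, so $\kappa=0$. If $p$ is positively homogeneous of degree one near the trajectories of the window, then $\partial_\zeta X_s\,\zeta=0$, so $\kappa\le d-1$. If $p=p_0(\zeta)$, then $\partial_\zeta X_s=sD^2p_0$.

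**Remark 2.2 (Locally defined symbols).** A symbol defined only near the closure of the trajectories of the window can be multiplied by a cutoff equal to one there. This changes $L$, but it does not change $\kappa$, $\mathcal E$, or $\mathcal C_t\cap\mathcal O$. Homogeneous symbols are covered in this way away from the zero section.

## 3 Theory of scalar-residual certification

Section 3.1 gives the main estimate, and Secs. 3.2 and 3.3 give its uniform and combined forms. Section 3.4 proves optimality. Section 3.5 treats a flow that a single chart cannot follow. All proofs are in Appendix C.

### 3.1 Scalar-residual control of the canonical geometry

Fix a phase, a window $\mathcal O$, and a reference time $\sigma\in[0,t]$. Transport the learned relation from time $s$ to time $\sigma$ with the exact flow:

$$\iota_s=\Psi_{\sigma-s}\circ j_s=(Q_s,\Pi_s).$$

The transported relation may fold over the base. For $F\in C_c^\infty(\mathcal O_\sigma)$, we count its sheets with signs by setting

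$$I_F(s)=\int_\Omega F(\iota_s(q))\det D_qQ_s(q)\,dq,\qquad G_s=(\nabla_\pi F)\circ\iota_s .$$

**Lemma 3.1 (Signed residual identity).** In this setting, with $\operatorname{adj}$ the adjugate matrix,

$$I_F(t)-I_F(0)=-\int_{\mathcal Q}r\,\operatorname{tr}\big(\operatorname{adj}(D_qQ_s)\,D_qG_s\big)\,dq\,ds, \tag{5}$$

and

$$|I_F(t)-I_F(0)|\le 2d\,e^{(d+1)Lt}\,\|D^2F\|_{L^\infty}\,\mathcal E. \tag{6}$$

**Theorem 3.2 (Scalar-residual control of the canonical relation).** For every phase and every window,

$$\int_\Omega\operatorname{dist}\big(j_t(q),\,\mathcal C_t\cup\mathcal O^c\big)^2\,dq\le 8d\,e^{(d+1)Lt}\,\mathcal E, \tag{7}$$

$$\int_{\mathbb R^{2d}}\operatorname{dist}\big(\gamma_t(w),\,\widetilde{\mathcal C}_t\cup\mathcal O^c\big)^2\,dw\le 8d\,e^{(d+3)Lt}\,\mathcal E. \tag{8}$$

The complement $\mathcal O^c$ truncates each distance at the edge of the window. Equation (7) places the learned points near exact ones, and Eq. (8) shows that the learned relation omits no part of the exact one. The mixed Hessian $\partial^2_{x\xi}\widetilde\phi$ may be singular, and $\mathcal C_t$ need not be a graph over $\Omega$.

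For $\rho>0$, let $E_\rho=\{q\in\Omega:\operatorname{dist}(j_t(q),\mathcal O^c)\ge\rho\}$.

**Corollary 3.3 (Certificate from the training loss).** For every $\rho>0$,

$$\int_{E_\rho}\min\{\mathfrak d_t,\rho\}^2\,dq\le16d\,e^{(d+3)Lt}\,\mathcal E,\qquad
\mathcal E\le\|r\|_{L^2(\mathcal Q)}\,\big\|\langle D^2\widetilde\phi\rangle\big\|_{L^{2\kappa+2}(\mathcal Q)}^{\kappa+1}. \tag{9}$$

If $\Omega=\mathbb R^{2d}$ and $\kappa$ bounds the dispersion rank of every window, then Eq. (2) holds.

Thus the truncated defect is $O(\|r\|_{L^2}^{1/2})$ in $L^2$, in every dimension, along any sequence of phases whose Hessians stay bounded in $L^{2\kappa+2}$.

### 3.2 Uniform bounds

The two halves of the Hausdorff distance inside the window are

$$h_+=\sup_{Z\in\widetilde{\mathcal C}_t}\operatorname{dist}(Z,\mathcal C_t\cup\mathcal O^c),\qquad
h_-=\sup_{Z\in\mathcal C_t}\operatorname{dist}(Z,\widetilde{\mathcal C}_t\cup\mathcal O^c).$$

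**Corollary 3.4 (Uniform bounds from integral residuals).** There is a constant $C$, depending only on $d$ and $Lt$, such that every phase satisfies

$$h_-^{\,2d+2}\le C\,\mathcal E. \tag{10}$$

If also $\langle D^2\widetilde\phi\rangle\le M$ on $[0,t]\times\Omega$, then for $1\le m\le\infty$,

$$\max\{h_+,h_-\}^{\,2+2d/m}\le C\,M^{2d+\kappa+1}\int_0^t\|r(s)\|_{L^m(\mathcal Q_s)}\,ds. \tag{11}$$

### 3.3 Combined scalar and differentiated residuals

Equation (1) is linear in the residual and is preferable when the residual varies slowly. The two kinds of control can be applied to different parts of the same residual.

Let $g\in C^2([0,t]\times\mathbb R^{2d};\mathbb R)$ satisfy $\|D_q^2g\|\le L'$. In this subsection, define the window and its tube using the Hamiltonian flow on $\mathbb R^{4d}$ of

$$P(s,q,\pi)=p(x,\zeta)-g(s,x,\xi). \tag{12}$$

Let $\delta_t[g]$ be the right-hand side of Eq. (1) with $g$ in place of $r$. The suprema are taken over those $(s,q)$ for which some point of $\mathcal O_s$ lies over $q$. When $L=0$, the first coefficient is $t$.

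**Corollary 3.5 (Split-residual bound).** For every such $g$ and every $\rho>0$,

$$\int_{E_\rho}\min\big\{(\mathfrak d_t-\delta_t[g])_+,\rho\big\}^2dq\le16d\,e^{(d+3)(L+L')t}\int_{\mathcal Q}|r-g|\,\langle D^2\widetilde\phi\rangle^{d+1}\,dq\,ds. \tag{13}$$

**Remark 3.6 (Relation to the differentiated certificate).** Suppose that $\widetilde\phi\in C^3$. Consider an approximate ray $\dot x=\nabla_\zeta p(x,\nabla_x\widetilde\phi)$ that stays in the chart, as in N'guessan and Kim (2026), and take $g=r$ near it. By Eq. (C.1), its lift by $j_s$ is a trajectory of $P$. A small ball around the endpoint is then a window for which the right-hand side of Eq. (13) vanishes. Shrinking the ball recovers Eq. (1).

The choice $g=0$ covers cases in which Eq. (1) gives no information. For $p=0$, the phases

$$x\cdot\xi+\varepsilon^2\sin(s\varepsilon^{-3/2})\sin(\xi_1/\varepsilon)$$

have $\|\nabla r\|_{L^\infty}=\varepsilon^{-1/2}$, whereas $\mathcal E=O(\varepsilon^{1/2})$ on every window.

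### 3.4 Optimality of the weight and of the rates

A residual on a small set can cause an error on a large set, because rays spread in $\kappa$ directions. The next theorem shows that the weight must pay for this spreading, in addition to the one power already present for $p=0$.

**Theorem 3.7 (Failure below the critical power).** Let $p$ be $C^\infty$ near $q_0=(x_0,\xi_0)$, and let $\nu=\operatorname{rank}\partial_\zeta^2p(q_0)$. There are a time $t>0$, an open box $\Omega\ni q_0$, a window $\mathcal O$, and a constant $c_0>0$ with the following property. For each $k\in[0,\nu+1)$, there are smooth phases $\widetilde\phi_i$ with uniformly bounded gradients whose residuals satisfy

$$\|r_i\|_{L^\infty}+\int_0^t\!\!\int_\Omega|r_i|\,\langle D^2\widetilde\phi_i\rangle^k\,dq\,ds\longrightarrow0, \tag{14}$$

while the left-hand side of Eq. (7) is at least $c_0$ for every $i$. The time, the box, and the window can be taken arbitrarily small.

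Whenever $\kappa=\nu$, Theorems 3.2 and 3.7 determine the threshold exactly: the weight $\langle D^2\widetilde\phi\rangle^k$ certifies the learned relation if and only if $k\ge\kappa+1$. Table 1 lists such symbols. They include every symbol in the experiments of N'guessan and Kim (2026).

**Table 1.** Critical power of the Hessian weight, for smooth coefficients.

| Equation | Symbol | $\kappa=\nu$ | Critical power |
|---|---|---|---|
| Transport | $c(x)\cdot\zeta$ | $0$ | $1$ |
| Half-wave | $\pm c(x)\lvert\zeta\rvert$, with $c>0$ and $\zeta\ne0$ | $d-1$ | $d$ |
| Schrödinger | $\lvert\zeta\rvert^2/2+U(x)$ | $d$ | $d+1$ |
| Fourier multiplier | $p_0(\zeta)$, near a point of maximal Hessian rank | $\operatorname{rank}D^2p_0$ | $1+\operatorname{rank}D^2p_0$ |

**Example 3.8 (The rates are attained).** Let $p=0$ and $\Omega=\mathbb R^{2d}$, and let $\mathcal O$ be the unit ball. For a nonzero $\psi\in C_c^\infty(\mathbb R^{2d})$ and $\ell\to0$, take

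$$\widetilde\phi=x\cdot\xi+s\ell^2\psi(q/\ell).$$

The Hessians are bounded, so both relations are uniformly Lipschitz graphs. Distances between them are therefore comparable to the vertical gap $t\ell|\nabla\psi(q/\ell)|$. Hence $h_\pm\asymp\ell$, and both integrals in Theorem 3.2 are comparable to $\ell^{2d+2}$. Also $\mathcal E\asymp\ell^{2d+2}$ and $\|r(s)\|_{L^m}\asymp\ell^{2+2d/m}$. The powers of the residual in Eqs. (7), (8), (10), and (11) cannot be increased.

### 3.5 A residual floor beyond chart breakdown

No exact phase was assumed above, so the signed identity also detects when one chart is insufficient.

**Proposition 3.9 (Residual floor).** Suppose that $\gamma_t(w_0)\in\mathcal O$ and that $\det\partial_yX_t(y,\xi)<0$ at $(y,\xi)=w_0$. Then there is $c_1>0$, depending only on $p$, $t$, and $\mathcal O$, such that every phase satisfies $\mathcal E\ge c_1$.

## 4 Discussion and conclusions

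### 4.1 Applicability and scope

The integrand in Eq. (4) involves only the symbol and derivatives of the learned phase. Its integral over the whole training domain bounds $\mathcal E$ from above and requires no reference solution.

The certificate also respects the freedom to add a function of time to the phase. For any $c\in C^1([0,t])$, applying Theorem 3.2 to $\widetilde\phi-\int_0^sc$ replaces $r$ by $r-c(s)$ and leaves the learned relation unchanged.

Theorem 3.7 with $k=0$ confirms the warning of N'guessan and Kim (2026) that an unweighted scalar residual cannot certify the geometry, even in the maximum norm. Appendix D records the limits of the present results.

### 4.2 Conclusions

A learned canonical relation can be certified without differentiating the residual. The cost is a polynomial weight in the Hessian of the phase. For the standard propagation equations, the smallest sufficient degree is one plus the number of directions in which rays disperse.

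## Appendix A Notation

**Table A.1.** Recurring symbols.

| Symbol | Meaning |
|---|---|
| $q=(x,\xi)$, $\pi=(\zeta,y)$ | Base and fiber coordinates of $\mathbb R^{4d}$ |
| $\chi_s$, $X_s$, $\Psi_s$ | Flow of $p$; its position component; its extension to $\mathbb R^{4d}$ |
| $j_t$, $\gamma_t$ | Parameterizations of $\widetilde{\mathcal C}_t$ and $\mathcal C_t$ |
| $r$, $\mathfrak d_t$ | Eikonal residual; canonical defect |
| $\mathcal O$, $\mathcal O_s$, $\mathcal Q$ | Window; its backward image; its tube |
| $\kappa$, $\nu$ | Dispersion rank; rank of $\partial_\zeta^2p$ at a point |
| $\mathcal E$ | Weighted residual |

## Appendix B Related work

### B.1 Residual certificates for neural solvers

The closest work is N'guessan and Kim (2026), who posed the certification problem and proved Eq. (1). Their Theorem 4.1 also bounds the $L^2$ error of the phase by the scalar residual. Interpolating that bound against a Hessian bound gives a square-root estimate for the gradient. This route needs an exact phase in the chart. For nonlinear symbols its constant can grow exponentially with $\|\partial_x^2\widetilde\phi\|_{L^\infty}$. Theorem 3.2 has neither restriction.

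Mishra and Molinaro (2023) and Mukherjee et al. (2026) derive solution-error guarantees from residuals. Wang et al. (2022) show that the $L^2$ loss can be unstable for second-order Hamilton–Jacobi–Bellman equations. For first-order equations, Esteve-Yagüe et al. (2026) discuss the failure of a zero residual to select the viscosity solution, and Bokanowski et al. (2026) obtain error bounds from the residual of a monotone discretization. These results concern solution fields rather than canonical relations.

### B.2 Integral stability for Hamilton–Jacobi equations

Lin and Tadmor (2001) bound the $L^1$ error of an approximate solution by its $L^1$ truncation error, for convex Hamiltonians and semiconcave approximations. Camilli et al. (2023) and Basti and Camilli (2026) develop related estimates by the adjoint method. Semiconcavity supplies a one-sided bound on the divergence of the linearized velocity. Theorem 3.2 controls gradients without such a bound and without convexity.

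### B.3 Distance inequalities in symplectic topology

Joksimović and Seyfaddini (2022) bound the $C^0$ distance of a Hamiltonian diffeomorphism from the identity by the square root of its Hofer or spectral norm, times its Lipschitz constant. Chassé (2022) proves a one-sided square-root bound for closed Lagrangians, and Chassé and Leclercq (2023) prove a Hausdorff bound.

The Hofer norm corresponds to $m=\infty$ in Eq. (11), so the square-root law at that endpoint is not new. Those inequalities do not apply to integral norms. Indeed, the unweighted $L^m$ analogs of Hofer's metric are degenerate for $m<\infty$ (Eliashberg and Polterovich, 1993).

### B.4 Classical tools and the present contribution

Transporting an approximation by the exact flow is the idea behind the Alekseev–Gröbner formula (Hairer et al., 1993, Sec. I.14). Signed sums over the sheets of a multivalued solution appear in Brenier (1984). Equation (5) is a form of the classical first-variation formula for integrals over Legendrian submanifolds (Bryant et al., 2003, Sec. 1.2), and we prove it directly. Lemma C.1 uses the regularization of Lasry and Lions (1986). The Gronwall step in Corollary 3.5 is the argument of N'guessan and Kim (2026).

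To our knowledge, the weighted estimates of Theorem 3.2 and the matching construction of Theorem 3.7 are new.

## Appendix C Proofs

### C.1 The signed residual identity

To cover Corollary 3.5, we prove Lemma 3.1 and Theorem 3.2 for the Hamiltonian $P$ of Eq. (12). The statements in Sec. 3.1 are the case $g=0$, $L'=0$. Put

$$n=2d,\qquad \Lambda=L+L',\qquad R=r-g=\partial_s\widetilde\phi+P(s,j_s).$$

The field $H_P=(\nabla_\pi P,-\nabla_qP)$ is $C^1$ and is $\Lambda$-Lipschitz in $Z$. Its flow $\Psi_{\sigma,s}$ from time $s$ to time $\sigma$ is $C^1$, preserves $\omega=\sum_id\pi_i\wedge dq_i$, and satisfies $\|D\Psi_{\sigma,s}\|\le e^{\Lambda t}$. Since $P$ does not depend on $y$, the flow conserves $\xi$, and its $x$-component does not depend on $y$.

In Secs. C.1 and C.2, the objects $\mathcal O_s$, $\mathcal Q$, $\kappa$, $\iota_s$, $\gamma_t$, and $\mathcal C_t$ are formed with $\Psi_{\sigma,s}$ in place of $\Psi_{\sigma-s}$. The weighted residual $\mathcal E$ is formed with $R$.

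*Proof of Lemma 3.1.* Write $H=D^2\widetilde\phi$, so that $D_qj_s=\binom{I}{H}$. Differentiating the residual gives

$$\nabla_qR=\partial_s\nabla_q\widetilde\phi+\nabla_qP+H\nabla_\pi P .$$

Equivalently,

$$\partial_sj_s-H_P(s,j_s)=-D_qj_s\,\nabla_\pi P+(0,\nabla_qR). \tag{C.1}$$

The map $\iota(s,q)=\Psi_{\sigma,s}(j_s(q))$ is $C^1$, and

$$D_q\iota=D\Psi_{\sigma,s}\,D_qj_s,\qquad \partial_s\iota=D\Psi_{\sigma,s}\big(\partial_sj_s-H_P\big).$$

Since $H$ is symmetric, $\omega$ vanishes on the range of $D_qj_s$. For $e,e'\in\mathbb R^n$, the invariance of $\omega$ and Eq. (C.1) therefore give

$$\omega(D_q\iota\,e,D_q\iota\,e')=0,\qquad \omega(\partial_s\iota,D_q\iota\,e)=\nabla_qR\cdot e .$$

That is,

$$\iota^*\omega=ds\wedge dR. \tag{C.2}$$

On $\mathbb R^{2n}$, define the forms

$$\mathsf a=F\,dq_1\wedge\dots\wedge dq_n,\qquad
\mathsf b=\sum_{i=1}^n(-1)^{i-1}\,\partial_{\pi_i}F\;dq_1\wedge\dots\wedge\widehat{dq_i}\wedge\dots\wedge dq_n,$$

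where the hat marks an omitted factor. Both $d\mathsf a$ and $\omega\wedge\mathsf b$ equal $\sum_i\partial_{\pi_i}F\,d\pi_i\wedge dq_1\wedge\dots\wedge dq_n$.

By the window condition, the pullbacks of these forms have compact support in $[0,t]\times\Omega$, contained in $\mathcal Q$. Stokes' theorem, Eq. (C.2), and an integration by parts in $q$ yield

$$I_F(t)-I_F(0)=\int_{[0,t]\times\Omega}\iota^*d\mathsf a
=\int_0^t\!\Big(\int_\Omega d_qR\wedge\iota_s^*\mathsf b\Big)ds
=-\int_0^t\!\Big(\int_\Omega R\,\iota_s^*d\mathsf b\Big)ds .$$

The first and last equalities hold for all smooth maps and functions with this support property. They extend to our $\iota$ and $R$ by $C^1$ approximation near the support.

The coefficient of $\iota_s^*d\mathsf b$ is the sum over $i$ of the determinants obtained by replacing row $i$ of $D_qQ_s$ with row $i$ of $D_qG_s$. This sum is $\operatorname{tr}(\operatorname{adj}(D_qQ_s)D_qG_s)$, which proves Eq. (5).

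For the estimate, write $D_qQ_s=A+BH$, where $(A\ \ B)$ consists of the first $n$ rows of $D\Psi_{\sigma,s}$. The only possibly nonzero block of $B$ is the derivative of the $x$-component with respect to $\zeta$. Thus $\operatorname{rank}B\le\kappa$ on $\mathcal Q$.

Let $s_1\ge\dots\ge s_n$ be the singular values of $D_qQ_s$. Recall that $s_i$ is the operator-norm distance to the matrices of rank less than $i$. We have three bounds:

- For every $i$, $s_i\le\|D_q\iota\|\le e^{\Lambda t}\langle H\rangle$.
- For $i>\kappa$, $s_i\le\|A\|\le e^{\Lambda t}$, because $\operatorname{rank}BH\le\kappa$.
- For $i>d$, $s_i\le1$, because the last $d$ rows of $D_qQ_s$ are $(0\ \ I)$.

Since $\kappa\le d\le n-1$, it follows that

$$\|\operatorname{adj}D_qQ_s\|=s_1\cdots s_{n-1}\le e^{d\Lambda t}\langle H\rangle^\kappa .$$

Moreover, $\|D_qG_s\|\le\|D^2F\|_{L^\infty}e^{\Lambda t}\langle H\rangle$. The trace of an $n\times n$ matrix is at most $n$ times its norm in absolute value, and Eq. (6) follows. ∎

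### C.2 Mean-square estimates

**Lemma C.1 (Test functions for the squared distance).** Let $S\subset\mathbb R^{4d}$ be closed with bounded complement. For each $\varepsilon>0$ there is $F_\varepsilon\in C_c^\infty(S^c)$ such that

$$F_\varepsilon\ge(\operatorname{dist}(\cdot,S)-3\varepsilon)_+^2,\qquad \|D^2F_\varepsilon\|_{L^\infty}\le4 .$$

*Proof.* Let $S'$ be the closed $2\varepsilon$-neighborhood of $S$. Put $h=\operatorname{dist}(\cdot,S')^2$ and

$$f(Z)=\sup_{Z'}\big[h(Z')-2|Z-Z'|^2\big].$$

The triangle inequality gives $h(Z')\le2h(Z)+2|Z-Z'|^2$, so $h\le f\le2h$. In particular, $f$ vanishes on $S'$.

The function $f+2|Z|^2$ is a supremum of affine functions and is convex. Also,

$$f(Z)-2|Z|^2=\sup_{Z'}\big[h(Z')-|Z'|^2-|Z'-2Z|^2\big].$$

Here $h(Z')-|Z'|^2$ is an infimum of affine functions, so the bracket is jointly concave in $(Z,Z')$. Its supremum over $Z'$ is therefore concave in $Z$. Hence $-4I\le D^2f\le4I$ in the sense of distributions.

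Convolve $f$ with a nonnegative mollifier supported in the ball of radius $\varepsilon$. The result vanishes within distance $\varepsilon$ of $S$ and satisfies both bounds. ∎

*Proof of Theorem 3.2.* For Eq. (7), take $\sigma=t$ and $S=\mathcal C_t\cup\mathcal O^c$, and let $F=F_\varepsilon$ be given by Lemma C.1. The map $\iota_0$ takes values in $\mathcal C_t$, so $I_F(0)=0$. Since $\iota_t=j_t$ and $Q_t(q)=q$, Eq. (6) gives

$$\int_\Omega F_\varepsilon(j_t(q))\,dq=I_F(t)\le8d\,e^{(d+1)\Lambda t}\mathcal E .$$

Insert the lower bound for $F_\varepsilon$ and let $\varepsilon\to0$.

For Eq. (8), note first that $\widetilde{\mathcal C}_t\cup\mathcal O^c$ is closed. Indeed, a limit point of $\widetilde{\mathcal C}_t$ in $\mathcal O$ lies over $\Omega$ and hence belongs to $\widetilde{\mathcal C}_t$.

Take $\sigma=0$ and $S=\Psi_{0,t}(\widetilde{\mathcal C}_t\cup\mathcal O^c)$, whose complement is contained in $\mathcal O_0$. Now $\iota_t$ takes values in $S$, so $I_F(t)=0$. Since $\iota_0=\gamma_0$ on $\Omega$ and $\mathcal O_0$ lies over $\Omega$, we have $I_F(0)=\int_{\mathbb R^{2d}}F(\gamma_0(w))\,dw$. As before,

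$$\int_{\mathbb R^{2d}}\operatorname{dist}(\gamma_0(w),S)^2\,dw\le8d\,e^{(d+1)\Lambda t}\mathcal E .$$

Applying $\Psi_{t,0}$ multiplies squared distances by at most $e^{2\Lambda t}$. This proves Eq. (8). ∎

### C.3 Consequences of the main estimate

*Proof of Corollary 3.3.* On $E_\rho$, Eq. (3) gives

$$\min\{\mathfrak d_t,\rho\}\le\sqrt2e^{Lt}\operatorname{dist}(j_t,\mathcal C_t\cup\mathcal O^c).$$

Equation (7) gives the first bound in Eq. (9), and the Cauchy–Schwarz inequality gives the second. If $\Omega=\mathbb R^{2d}$, take for $\mathcal O$ the ball of radius $2\rho$ about the origin. Monotone convergence as $\rho\to\infty$ gives Eq. (2). ∎

*Proof of Corollary 3.4.* Constants below depend only on $d$ and $Lt$. Let $Z$ lie on one of the two relations. Let $\ell$ be its distance to the union of the other relation and $\mathcal O^c$, and assume $\ell>0$.

The open ball of radius $\ell$ about $Z$ is contained in $\mathcal O$ and misses the other relation. It is a window of dispersion rank at most $\kappa$. Let $\mathcal E'\le\mathcal E$ be the integral in Eq. (4) restricted to its tube.

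Suppose first that $Z\in\mathcal C_t$. The map $\gamma_t$ is $\sqrt2e^{Lt}$-Lipschitz, so $|\gamma_t(w)-Z|\le\ell/2$ on a set of measure at least $\ell^{2d}/C$. Equation (8) for the ball gives $\ell^{2d+2}\le C\mathcal E'$. This proves Eq. (10).

Suppose next that $Z=j_t(q_1)$ and that the Hessian bound holds. The ball of radius $\ell$ about $q_1$ lies in $\Omega$, and $|j_t(q)-Z|\le\ell/2$ for $|q-q_1|\le\ell/(2M)$. Equation (7) gives $\ell^{2d+2}\le CM^{2d}\mathcal E'$.

In both cases, each time slice of the smaller tube lies in a ball of radius $e^{Lt}\ell$. By Hölder's inequality,

$$\mathcal E'\le CM^{\kappa+1}\ell^{2d(1-1/m)}\int_0^t\|r(s)\|_{L^m(\mathcal Q_s)}\,ds .$$

Dividing by $\ell^{2d(1-1/m)}$ proves Eq. (11). ∎

*Proof of Corollary 3.5.* Let $\mathcal C_t^g=\Psi_{t,0}(\gamma_0(\mathbb R^{2d}))$ be the exact relation for $P$. Section C.2 and the bound $\kappa\le d$ give

$$\int_\Omega\operatorname{dist}(j_t,\mathcal C_t^g\cup\mathcal O^c)^2dq\le8d\,e^{(d+1)\Lambda t}\int_{\mathcal Q}|r-g|\,\langle D^2\widetilde\phi\rangle^{d+1}dq\,ds. \tag{C.3}$$

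A point $Z\in\mathcal C_t^g\cap\mathcal O$ is the endpoint of a trajectory in the sets $\mathcal O_s$. This trajectory starts at some $(y_0,\xi,\xi,y_0)$ and solves

$$(\dot x,\dot\zeta)=H_p(x,\zeta)+(0,\nabla_xg),\qquad \dot y=\nabla_\xi g .$$

Gronwall's inequality and direct integration give

$$|(x,\zeta)(t)-\chi_t(y_0,\xi)|\le\frac{e^{Lt}-1}{L}\|\nabla_xg\|_{L^\infty},\qquad |y(t)-y_0|\le t\|\nabla_\xi g\|_{L^\infty}.$$

Hence $\mathfrak D(Z)\le\delta_t[g]$. The Lipschitz bound for $\mathfrak D$ now shows that, on $E_\rho$,

$$\min\{(\mathfrak d_t-\delta_t[g])_+,\rho\}\le\sqrt2e^{Lt}\operatorname{dist}(j_t,\mathcal C_t^g\cup\mathcal O^c).$$

Combining this with Eq. (C.3) proves Eq. (13). ∎

*Proof of Proposition 3.9.* Choose a nonnegative $F\in C_c^\infty(\mathcal O)$ that is positive at $\gamma_t(w_0)$. Take its support so small that $\det\partial_yX_t<0$ at the input of every point in it. With $\sigma=t$,

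$$I_F(0)=\int F(\gamma_t(w))\det\partial_yX_t(w)\,dw<0,$$

and this number does not depend on the phase. On the other hand, $I_F(t)=\int_\Omega F\circ j_t\,dq\ge0$. Equation (6) gives the lower bound. ∎

### C.4 Failure below the critical power

The construction starts a fine periodic array of expanding fans of rays. While the fans are still very small, it inserts a rapid oscillation in $\xi$ into their cores. The exact equation then spreads the oscillation at no further cost.

*Proof of Theorem 3.7.*

**Step 1. Straightening the exact rays.** The method of characteristics (Evans, 2010, Sec. 3.2) gives a smooth exact phase $\phi$ near $(0,q_0)$. Put $Y=\nabla_\xi\phi$. Then

$$\chi_s(Y,\xi)=(x,\nabla_x\phi),\qquad \partial_sY+\partial_xY\,\nabla_\zeta p(x,\nabla_x\phi)=0 .$$

Since $Y=x$ at $s=0$, we may use $(s,y,\xi)$ with $y=Y$ as local coordinates. We seek phases of the form

$$\widetilde\phi=\phi+u(s,Y,\xi),\qquad u|_{s=0}=0.$$

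Their residual is

$$r=\partial_su+K(s,y,\xi,\nabla_yu), \tag{C.4}$$

where

$$K(s,y,\xi,\mathbf v)=p\big(x,\nabla_x\phi+(\partial_xY)^T\mathbf v\big)-p(x,\nabla_x\phi)-\nabla_\zeta p(x,\nabla_x\phi)\cdot(\partial_xY)^T\mathbf v .$$

The function $K$ is smooth and vanishes to second order at $\mathbf v=0$. Its Hessian in $\mathbf v$ at $(0,q_0,0)$ is $\partial_\zeta^2p(q_0)$. On a fixed compact neighborhood, the coordinate change distorts measure by a bounded factor, and

$$\langle D^2\widetilde\phi\rangle\le C\big(1+|\nabla u|+\|D^2u\|\big), \tag{C.5}$$

where the derivatives of $u$ are taken in $(y,\xi)$.

We first treat $\nu\ge1$. A symmetric matrix of rank $\nu$ has an invertible principal $\nu\times\nu$ block. After permuting coordinates, write $y=(y',y'')$ with $y'\in\mathbb R^\nu$, so that the corresponding block $\Gamma$ of $\partial_\zeta^2p(q_0)$ is invertible.

**Step 2. An exact fan carrying a parameter.** Fix a center $c\in\mathbb R^\nu$ and a scale $\ell$. The substitution $u=\ell^2W$, $y'=c+\ell z$ turns Eq. (C.4) into

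$$r=\ell^2\big[\partial_sW+K_\ell(s,z,y'',\nabla_zW,\nabla_{y''}W)\big], \tag{C.6}$$

where

$$K_\ell(s,z,y'',v,v'')=\ell^{-2}K\big(s,(c+\ell z,y''),\xi,(\ell v,\ell^2v'')\big).$$

By Taylor's formula, $K_\ell$ is smooth in all variables and parameters up to and including $\ell=0$, on bounded sets of $(z,v,v'')$. We call $s=\ell=0$, $((c,y''),\xi)=q_0$ the base point. There $K_\ell=\frac12v\cdot\Gamma v$.

Choose $\eta\in C_c^\infty(\{|v|<1\})$ with $\eta=1$ for $|v|\le1/2$. For a small parameter $\alpha$, solve

$$\partial_sV+K_\ell(s,-\nabla_vV,y'',v,\nabla_{y''}V)=0,\qquad V|_{s=0}=\alpha\eta(v). \tag{C.7}$$

The method of characteristics gives a solution for $|v|\le7$ near the base point, smooth in all variables and parameters.

Differentiating Eq. (C.7) in $\alpha$ shows that $\partial_\alpha V$ solves a homogeneous transport equation with bounded velocity and initial value $\eta$. After shrinking the neighborhood of the base point,

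$$\partial_\alpha V=1\ \text{ for }|v|\le\tfrac14,\qquad \partial_\alpha V=0\ \text{ for }2\le|v|\le6. \tag{C.8}$$

Write $V=\alpha\eta(v)-s\widetilde K$. The function $\widetilde K$ is smooth and equals $\frac12v\cdot\Gamma v$ at the base point. With $z=s\lambda$ and $\alpha=sa$,

$$z\cdot v+V=s\big[\lambda\cdot v+a\eta(v)-\widetilde K|_{\alpha=sa}\big].$$

At the base point with $a=0$, the bracket has the nondegenerate critical point $v=\Gamma^{-1}\lambda$. Apply the implicit function theorem uniformly on the compact set $|\Gamma^{-1}\lambda|\le5$. For small $a$ and near the base point, it gives a smooth critical point $v_*$ with $|v_*-\Gamma^{-1}\lambda|\le1/8$.

Let $\Theta(s,\lambda,y'',a;c,\xi,\ell)$ be the critical value of the bracket. Fix a compact parameter neighborhood on which all these statements hold. Every derivative of $\Theta$ is bounded there.

For $s>0$ and constant $\alpha$, the function

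$$W=s\,\Theta(s,z/s,y'',\alpha/s;c,\xi,\ell) \tag{C.9}$$

is the critical value of $z\cdot v+V$. Consequently, with the derivatives of $V$ evaluated at $v_*$,

$$z=-\nabla_vV,\qquad \nabla_zW=v_*,\qquad (\partial_s,\nabla_{y''},\partial_\alpha)W=(\partial_s,\nabla_{y''},\partial_\alpha)V .$$

By Eq. (C.7), $W$ makes the bracket in Eq. (C.6) vanish. Since $\partial_a\Theta=\partial_\alpha W$, Eq. (C.8) gives

$$\partial_a\Theta=1\ \text{ for }|\Gamma^{-1}\lambda|\le\tfrac18,\qquad \partial_a\Theta=0\ \text{ for }3\le|\Gamma^{-1}\lambda|\le5. \tag{C.10}$$

**Step 3. The array of fans.** Choose a small box $\Omega\ni q_0$, and then a small $t>0$, with three properties:

- The points $(s,Y,\xi)$ arising from $[0,t]\times\overline\Omega$ are interior to the parameter neighborhood.
- The curve $(X_s(q_0),\xi_0)$ stays in $\Omega$ for $0\le s\le t$.
- The inequality $10t\|\Gamma\|<1$ holds.

For small $\rho>0$, the ball $\mathcal O$ of radius $4\rho$ about $\gamma_t(q_0)$ is a window. Fix $b\in(0,\rho]$ so small that the values $|a|\le b$ lie in the parameter neighborhood. None of these choices depends on $k$.

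Choose $\theta\in C_c^\infty(\{|\Gamma^{-1}\lambda|<5\})$ with $\theta=1$ for $|\Gamma^{-1}\lambda|\le4$. Choose a smooth $\beta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. For small $\ell>0$ and $0<\tau<t/4$, put

$$N=\frac1{\ell^2\tau},\qquad \alpha(s,\xi)=b\tau\,\beta\Big(\frac s{2\tau}\Big)\sin(N\xi_1),\qquad \lambda_c=\frac{y'-c}{\ell s}.$$

Define

$$u=\ell^2s\,\beta\Big(\frac s\tau\Big)\sum_{c\in\ell\mathbb Z^\nu}\theta(\lambda_c)\,\Theta\Big(s,\lambda_c,y'',\frac{\alpha(s,\xi)}s;c,\xi,\ell\Big).$$

We have $|\alpha|/s\le b/2$, and the term with center $c$ is supported in $|y'-c|<\ell/2$. For small $\ell$, the terms are therefore well defined and have disjoint supports. The function $u$ is smooth and vanishes for $s\le\tau$.

From now on, constants are independent of $\ell$ and $\tau$. There are at most $C\ell^{-\nu}$ relevant centers, and each term occupies measure at most $C(\ell s)^\nu$ at time $s$. Thus

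$$|\operatorname{supp}u(s,\cdot)|\le Cs^\nu. \tag{C.11}$$

**Step 4. The weighted residual.** Call the set where $s\ge2\tau$ and $|\Gamma^{-1}\lambda_c|\le4$ for some $c$ the *core*. Call the rest of the support the *shell*.

Near each point of the shell, $u$ agrees with the function obtained by setting $\alpha=0$. Indeed, either $s<2\tau$, or the second part of Eq. (C.10) applies. Each derivative in $y'$ costs a factor $C/(\ell s)$, each derivative in $s$ costs $C/s$, and the other derivatives cost a bounded factor. Therefore

$$|\partial_su|\le C\ell^2,\qquad |\nabla u|\le C\ell,\qquad \|D^2u\|\le C/s .$$

Since $|K|\le C|\nabla_yu|^2$, we obtain $|r|\le C\ell^2$ in the shell.

In the core, both cutoffs equal one, so $u$ is $\ell^2$ times the exact solution in Eq. (C.9) with a varying parameter $\alpha$. The equation contains no $\xi$-derivatives. Only the time dependence of $\alpha$ contributes, and

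$$r=\ell^2\,\partial_s\alpha\;\partial_a\Theta .$$

Hence $|r|\le C\ell^2$ in the core, and $r=0$ there for $s\ge4\tau$.

The argument $a=\alpha/s$ satisfies $|\nabla_\xi a|\le C/(\ell^2s)$ and $\|D_\xi^2a\|\le CN/(\ell^2s)$. Also $1/(\ell^2s)\le N$ in the core. It follows that there

$$|\nabla_yu|\le C\ell,\qquad |\nabla u|\le C,\qquad \|D^2u\|\le CN .$$

The gradients of the phases are thus uniformly bounded, and $\|r\|_{L^\infty}\le C\ell^2$. By Eqs. (C.5) and (C.11),

$$\int_0^t\!\!\int_\Omega|r|\langle D^2\widetilde\phi\rangle^k\,dq\,ds
\le C\ell^2\int_0^ts^{\nu-k}\,ds+C\ell^2\tau^{\nu+1}N^k
\le C\ell^2+C\ell^{2-2k}\tau^{\nu+1-k}.$$

The time integral converges because $k<\nu+1$. For the same reason we can choose $\tau=\tau(\ell)<t/4$ with $\tau^{\nu+1-k}\le\ell^{2k}$. The total is then $O(\ell^2)$, which proves Eq. (14) along any sequence $\ell\to0$.

**Step 5. The defect.** Fix a box $E'$ about $q_0$ in the coordinates $(y,\xi)$ at time $t$. Take it so small that it corresponds to a subset of $\Omega$ and that $|\gamma_t-\gamma_t(q_0)|\le\rho$ on it.

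Let $\Sigma$ be the subset of $E'$ where $|\cos(N\xi_1)|\ge1/2$ and $|\Gamma^{-1}\lambda_c|\le1/8$ for some $c$. These two conditions involve different variables. They define periodic sets with fixed positive densities and with periods tending to zero. Hence $|\Sigma|$ is bounded below for small $\ell$, by a constant independent of $k$.

On $\Sigma$, Eq. (C.10) and $\ell^2\tau N=1$ give

$$\nabla_\xi u=b\cos(N\xi_1)e_1+O(\ell^2),$$

where $e_1$ is the first coordinate vector. Together with $\nabla_yu=O(\ell)$, this yields

$$j_t(q)=\gamma_t(y,\xi)+\big(0,0,0,\,b\cos(N\xi_1)e_1\big)+O(\ell).$$

For small $\ell$, this point is at distance at least $\rho$ from $\mathcal O^c$. Since $\chi_t^{-1}$ is $e^{Lt}$-Lipschitz,

$$\mathfrak d_t(q)\ge\tfrac12be^{-Lt}-C\ell .$$

By Eq. (3), $\operatorname{dist}(j_t(q),\mathcal C_t\cup\mathcal O^c)\ge be^{-2Lt}/4$ on $\Sigma$ for small $\ell$. Integration gives the constant $c_0$.

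**Step 6. The case $\nu=0$.** Choose $\Omega$, $t$, $\mathcal O$, and $b$ as in Step 3, omitting the conditions that involve $\Gamma$ and $\Theta$. Take

$$u=\frac{bs}{tN}\sin(N\xi_1),\qquad N\to\infty .$$

Then $\nabla_yu=0$, so $r=O(N^{-1})$ by Eq. (C.4). Also $\langle D^2\widetilde\phi\rangle=O(N)$. This proves Eq. (14) for $k<1$. Step 5 applies with $\Sigma=E'\cap\{|\cos(N\xi_1)|\ge1/2\}$ and no $O(\ell)$ terms. ∎

## Appendix D Limitations

The estimates concern continuous residual integrals. A certificate from finitely many collocation points needs a separate quadrature or sampling bound. We do not estimate amplitudes or the reconstructed operator, and we report no training experiments.

Optimality is proved in the class of Theorem 3.2, where the mixed Hessian is unrestricted. For $\nu\ge1$, we do not know whether requiring it to be nonsingular lowers the critical power. When $\kappa>\nu$, our results place that power between $\nu+1$ and $\kappa+1$.

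For a weighted squared residual on a bounded tube, the power $2\kappa+2$ suffices by the Cauchy–Schwarz inequality, and powers below $\nu+1$ fail by Eq. (14). We do not determine the general threshold for that loss. The exponential factors in $t$ and the power of $M$ in Eq. (11) are not claimed to be optimal.
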